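# A Necessary and Sufficient Condition for Universal Consistency of Bilevel Hyperparameter Optimization with Retraining for Gaussian-Kernel SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty $C$ and the kernel parameter $\gamma$ of a Gaussian support vector machine (SVM) can be chosen by a bilevel program that minimizes the $k$-fold cross-validated hinge loss. The classifier put to use is then retrained on all $N$ data points, and the program never evaluates it. We determine when this classifier converges to the Bayes error for every distribution. The dimension and the number of folds are fixed, the offset is unpenalized, the search covers all $\gamma>0$ and $0<C\le\bar C_N$, and retraining uses the penalty $\rho C$ for a fixed $\rho\ge1-1/k$. We prove that the procedure is universally consistent if and only if $N\bar C_N\to\infty$ and $\limsup\bar C_N<\infty$. Any constant cap on $C$ therefore suffices, with no restriction on the bandwidth, although the search range contains machines that interpolate noise. If the cap is unbounded, however slowly it grows, there is a noise-free distribution on a segment for which, along a sequence of sample sizes, the cross-validation loss tends to zero while the retrained classifier has error at least $0.99$. The same characterization holds for dyadic grid search.

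**Keywords:** support vector classification, hyperparameter optimization, bilevel optimization, cross-validation, retraining, universal consistency

## 1 Introduction

A Gaussian SVM is usually built in two stages: $(C,\gamma)$ is chosen by cross-validation, and the machine is trained again on the whole data set (Hsu et al., 2003). The first stage is a bilevel program. It was studied for linear kernels by Bennett et al. (2006), Kunapuli et al. (2008) and Li et al. (2022). Coniglio et al. (2023) formulated it for the Gaussian kernel, with the hinge loss at the upper level and no upper bound on either hyperparameter. They analyzed qualification conditions for its single-level reformulation, and their relaxation method reached smaller cross-validation losses than grid search.

A smaller cross-validation loss is useful only if it leads to a good final classifier, and the standard theory does not establish this. Classical consistency theorems prescribe the hyperparameters in advance (Steinwart, 2005). Results for data-driven choices concern machines trained on part of the sample, selected from finite grids (Steinwart and Christmann, 2008; Hamm and Steinwart, 2021) or from a countable family of kernels and bounded intervals of penalties (Rossi and Villa, 2006). The oracle inequalities of van der Vaart et al. (2006) and Maillard et al. (2021) likewise concern fold models or their aggregates.

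The passage to a retrained model normally requires stability, and it can fail for general learning rules (Lecué and Mitchell, 2012). The uniform stability bound for an SVM is of order $C$, even without an offset (Bousquet and Elisseeff, 2002). It is therefore uninformative at penalties such as $C=1$.

### 1.1 Aim and scope of the paper

We answer the following question.

> *For which ranges of $C$ does solving the bilevel program over all bandwidths, and then retraining, give a classifier that converges to the Bayes error for every distribution?*

With $C$ of constant order and $\gamma$ free, the machines can memorize their training labels, so no uniform law of large numbers covers them all. Nor does cross-validation rule out very narrow kernels. Away from the data such a machine predicts its offset (cf. Keerthi and Lin, 2003), and a constant prediction may be optimal there. The proof must therefore control what retraining does to the offset.

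Our results are asymptotic and give no rates. They concern a fixed number of folds and the hinge validation loss.

### 1.2 Main contributions of the paper

1. We prove a transfer theorem. If $C$ stays bounded and the cross-validation loss approaches the Bayes hinge risk, then the classifier retrained with penalty $\rho C$, $\rho\ge1-1/k$, approaches the Bayes error. This holds for every distribution on $\mathbb R^d\times\{\pm1\}$ and every data-dependent choice of $(C,\gamma)$.
2. We show that no growth condition on the cap can replace boundedness. This yields a necessary and sufficient condition for universal consistency.
3. We extend the characterization to dyadic grid search. We also show that, for bounded $C$, a solver need only match $O(\log N)$ reference points to be consistent.

### 1.3 Structure of the paper

Section 2 formulates the problem and states the main theorem. Section 3 studies the dense and sparse parts of a sample. Sections 4 and 5 treat bounded and unbounded ranges of $C$, Section 6 gives the applications, and Section 7 concludes. The longer proofs are in the appendices.

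## 2 Mathematical Formulation of the Problem

Let $(X_j,Y_j)$, $j\ge1$, be independent with law $P$ on $\mathbb R^d\times\{\pm1\}$. Write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. We denote by $Pg$ the expectation of $g$ and by $P_Tg$ its average over the points indexed by $T$.

Put $\mu(x)=\mathbb E[Y\mid X=x]$ and $\mu_j=\mu(X_j)$. The Bayes hinge risk is $R^*=1-P|\mu|$. For a function $f$, let $\bar f$ be its truncation to $[-1,1]$, and set
$$e_f(x,y)=|\mu(x)|-y\bar f(x),\qquad \mathcal E(f)=Pe_f .$$
The conditional mean of $e_f$ given $x$ is nonnegative, and it is at least $|\mu(x)|$ where $f$ has the wrong sign. Hence the error $\operatorname{err}(f)$ of $\operatorname{sign}f$ exceeds the Bayes error $\operatorname{err}^*$ by at most $\mathcal E(f)$ (Zhang, 2004).

### 2.1 SVM training problem

Let $H_\gamma$ be the reproducing kernel Hilbert space of $K_\gamma(x,x')=\exp(-\gamma\|x-x'\|^2)$, and let $\ell_j(f)=(1-Y_jf(X_j))_+$. For $A\subseteq[N]$ define
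$$J_A(w,b)=\tfrac12\|w\|_\gamma^2+C\sum_{j\in A}\ell_j(w+b),\qquad G_A(b)=\min_{w\in H_\gamma}J_A(w,b).\tag{1}$$
The function $G_A$ is convex and $C|A|$-Lipschitz. By duality,
$$G_A(b)=\max_{0\le Y_ja_j\le C}\ \sum_{j\in A}a_j(Y_j-b)-\tfrac12\sum_{j,l\in A}a_ja_lK_\gamma(X_j,X_l).\tag{2}$$
The minimizer in (1) is $w=\sum_ja_jK_\gamma(\cdot,X_j)$. With $f=w+b$, the maximizers in (2) are characterized by
$$a_j\ne0\ \Rightarrow\ Y_jf(X_j)\le1,\qquad |a_j|<C\ \Rightarrow\ Y_jf(X_j)\ge1.\tag{3}$$

Let $\operatorname{Sol}_A(C,\gamma)$ be the set of functions $w+b$ that minimize $J_A$ jointly in $(w,b)$. For such a function the coefficients can be chosen so that
$$\sum_ja_j=0,\qquad \sum_j|a_j|=\|w\|_\gamma^2+C\sum_{j\in A}\ell_j(f),\qquad J_A(w,b)\le C|A|.\tag{4}$$
If both labels occur in $A$, then $|b|\le1+\|w\|_\gamma$. We will also use the identity
$$\ell_j(f)=(1-|\mu_j|)+e_f(X_j,Y_j)+(-Y_jf(X_j)-1)_+.\tag{5}$$

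### 2.2 Bilevel optimization problem and retraining

Fix $k\ge2$ and let $N$ run over the multiples of $k$. Split $[N]$ into fixed folds $V_1,\dots,V_k$ of equal size. Put $T_i=[N]\setminus V_i$ and $\mathcal T=\{T_1,\dots,T_k,[N]\}$. Given a cap $\bar C_N\in(0,\infty]$, consider
$$\begin{aligned}\min_{C,\gamma,f_1,\dots,f_k}\quad&F:=\frac1N\sum_{i\in[k]}\sum_{j\in V_i}\ell_j(f_i)\\ \text{s.t.}\quad&C,\gamma\in(0,\infty),\quad C\le\bar C_N,\quad f_i\in\operatorname{Sol}_{T_i}(C,\gamma)\ \text{ for }i\in[k].\end{aligned}\tag{BHO}$$
For $\bar C_N=\infty$ this is problem (3) of Coniglio et al. (2023), without the degenerate values $C=0$ and $\gamma=0$.

We do not assume that the infimum is attained. Fix positive tolerances $\varepsilon_N\to0$, and call a feasible point an *$\varepsilon_N$-solution* if its value is within $\varepsilon_N$ of the infimum.

Fix $\rho>0$. A *retrained model* at a feasible point is any $\hat f\in\operatorname{Sol}_{[N]}(\rho C,\gamma)$. The usual choice is $\rho=1$, while $\rho=1-1/k$ preserves the weight of the average training loss.

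**Definition 1.** *The procedure is universally consistent if, for every $P$, the following holds almost surely: $\operatorname{err}(\hat f_N)\to\operatorname{err}^*$ for every choice of $\varepsilon_N$-solutions and of retrained models $\hat f_N$ at them.*

**Theorem 2.** *Let $d\ge1$, $k\ge2$ and $\rho\ge1-1/k$ be fixed. The procedure is universally consistent if and only if*
$$N\bar C_N\to\infty\qquad\text{and}\qquad\limsup_{N\to\infty}\bar C_N<\infty .$$

The proof is completed in Section 5. When the condition fails, inconsistency occurs for every choice of solutions, so no tie-breaking rule removes it.

## 3 Dense and Sparse Parts of the Sample

In this section and the next, all penalties are at most a fixed integer $\bar C$. We assume that both labels have positive probability, since otherwise every SVM solution is a constant of the correct sign.

Given $\gamma$, let $\sigma$ be the integer power of two with $1/4<\gamma\sigma^2\le1$. The *cells* are the half-open dyadic cubes of side $\sigma$. For $L\in\mathbb N$, the *dense region* $D_L$ is the union of the cells containing more than $L$ of the $N$ inputs. It has at most $N/L$ cells. The *sparse set* is $S_L=\{j\in[N]:X_j\notin D_L\}$.

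Summing over cells gives, for all $x$ and $M\ge0$, with $c=c(d)$,
$$\#\{j\in S_L:\|X_j-x\|\le M\sigma\}\le cL(1+M)^d,\qquad\sum_{\substack{j\in S_L\\\|X_j-x\|\ge M\sigma}}e^{-\|X_j-x\|^2/(16\sigma^2)}\le cLe^{-M^2/32}.\tag{6}$$
In particular, the Gram matrix of $S_L$ has norm at most $cL$. For $A\subseteq S_L$, the minimizer in (1) satisfies $|w|\le c\bar CL$ everywhere.

### 3.1 Estimates that are uniform in the hyperparameters

The first lemma says that overfitting needs both sparse cells and a large norm.

**Lemma 3.** *For each $\delta>0$ there is $\kappa>0$ with the following property. For any fixed measurable $g$ with $|g|\le2$, almost surely, for all large $N$, all $T\in\mathcal T$, all $\gamma$ and all $f=w+b$:*

*(a) if $D$ is a union of at most $\kappa N$ cells and $\|w\|_\gamma^2\le2\bar CN$, then $|(P_T-P)(1_De_f)|\le\delta$ and $|(P_T-P)(1_Dg)|\le\delta$;*

*(b) if $\|w\|_\gamma^2\le\kappa N$, then $|(P_T-P)e_f|\le\delta$.*

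**Lemma 4.** *Almost surely, uniformly over $0<C\le\bar C$ and $\gamma>0$:*

*(a) $\sum_{j\in V_i}(Y_j-\mu_j)\bar f(X_j)=o(N)$, uniformly over $i\in[k]$ and $f\in\operatorname{Sol}_{T_i}(C,\gamma)$;*

*(b) for each fixed $L$, the set $A=\{j\in T_1\cap S_L:\mu_j=0\}$ satisfies $G_A(1)-G_A(-1)=o(N)$.*

**Definition 5.** *The type of an index $j$ is $(Y_j,\operatorname{sgn}\mu_j)\in\{\pm1\}\times\{-,0,+\}$. For an integer $M\ge\sqrt d$, put $B_j=\{l\in[N]:\|X_l-X_j\|\le M\sigma\}$. The index $j$ is $M$-tame if*
$$|B_j|\le e^M\qquad\text{and}\qquad\sum_{l\notin B_j}e^{-\|X_l-X_j\|^2/(16\sigma^2)}\le e^{-M}.$$

An $M$-tame index belongs to $S_L$ for every $L\ge e^M$.

**Lemma 6.** *(a) At most $L\,\omega(M)N$ indices of $S_L$ are not $M$-tame, where $\omega(M)\to0$ as $M\to\infty$.*

*(b) For all $M$, $M_0$ and $\delta>0$ there is $c>0$ such that the following holds almost surely, for all large $N$ and all $\gamma$. Let $A$ be the set of $M$-tame indices of a given type, or the subset of those that have another sample point within distance $M_0\sigma$. If $|A|\ge\delta N$, then $A$ contains at least $cN$ indices with pairwise disjoint sets $B_j$ and $B_j\cap T_1=\emptyset$. The same is true with $B_j\cap T_1=\{j\}$.*

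From now on we fix a sample path on which these statements, and the strong law of large numbers, hold for the countably many parameters, functions and sets used below.

### 3.2 Structure of the sparse part

**Definition 7.** *Hyperparameters $(C_N,\gamma_N)$, given along a subsequence of sample sizes, are settled if $C_N$ converges to some $C_0$ and, for each $L$ and each type, $N^{-1}$ times the number of indices of that type in $S_L$ converges. A type is present if this limit is positive for some $L$.*

By a diagonal argument, every sequence with bounded penalties has a settled subsequence. If a type is present, the dense region decouples from the rest of the training problem.

**Proposition 8.** *Consider settled hyperparameters with some type present. Then $\gamma_N\to\infty$. Moreover, given $\delta>0$ and $b_0\ge1$, the following holds for all large $L$ and then all large $N$. Let $T\in\mathcal T$, $S=T\cap S_L$, $C\le\bar C$ and $f=w+b\in\operatorname{Sol}_T(C,\gamma_N)$. For every $|b'|\le b_0$,*
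$$G_T(b')\le G_S(b')+C\sum_{j\in T\setminus S}(1-|\mu_j|)+\delta N,\tag{7}$$
$$J_S(w,b)+C|T|\,P(1_{D_L}e_f)\le G_S(b')+2\delta N.\tag{8}$$

The next result is the central step. When the penalty does not vanish, a nearly optimal cross-validation loss forces the sparse part to be pure noise or to carry a single label.

**Proposition 9.** *Consider feasible points with settled hyperparameters, $C_0>0$ and $\limsup F\le R^*$. Then either every present type has sign $0$, or all present types have the same label.*

## 4 Bounded Range of $C$

At a feasible point, let $F_{\rm tr}$ be the mean over $i$ of the average loss of $f_i$ on $T_i$. Let $\hat F$ be the average loss of a retrained model on $[N]$. The following exchange inequality is a variant of the familiar bound of the training error by the leave-one-out error (cf. Kearns and Ron, 1999).

**Lemma 10.** *Let $\rho\ge1-1/k$. Then $F_{\rm tr}\le F$ and, with $c=c(k,\rho)$,*
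$$\hat F\le F_{\rm tr}+c\left(F-F_{\rm tr}+\sqrt{F-F_{\rm tr}}\right).$$

**Theorem 11.** *Let $\rho\ge1-1/k$. For every $P$, the following holds almost surely. For every sequence of feasible points with $\limsup C_N<\infty$ and $\limsup F\le R^*$, all retrained models satisfy $\mathcal E(\hat f_N)\to0$, and hence $\operatorname{err}(\hat f_N)\to\operatorname{err}^*$.*

**Proof** Choose an integer $\bar C$ that bounds $C_N$ and $\rho C_N$. It suffices to prove the claim along settled subsequences. Write $\hat f=\hat w+\hat b$. By (5),
$$(P_T-P)e_f\to0\quad\Longrightarrow\quad\frac1{|T|}\sum_{j\in T}\ell_j(f)\ge R^*+\mathcal E(f)-o(1).\tag{9}$$

*Case 1: $C_0=0$, or no type is present.* The premise of (9) holds for the fold models and for $\hat f$. If $C_0=0$, this follows from (4) and Lemma 3(b). If no type is present, then $P_T(D_L^c)\to0$ for every $L$, and it follows from Lemma 3(a) with $g=1$ and $L$ large.

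Thus $F_{\rm tr}\ge R^*-o(1)$, and Lemma 10 gives $\hat F\le R^*+o(1)$. Now (9) gives $\mathcal E(\hat f)\to0$.

*Case 2: $C_0>0$, some type is present, and all present types have the same label,* say $+1$. Taking $w=0$ shows that $G_{S_L}(1)=o(N)$ for every $L$. Apply Proposition 8 with $T=[N]$, penalty $\rho C_N$ and $b'=1$. Since $\delta$ is arbitrary, (7) gives $\hat F\le R^*+o(1)$, and (8) gives $\|\hat w\|^2=o(N)$. Lemma 3(b) and (9) complete this case.

*Case 3: $C_0>0$ and both labels occur among the present types.* Choose $L_0$ and $\delta_0>0$ such that each label occurs at least $\delta_0N$ times in $S_{L_0}$ for large $N$. By (4) and (6),
$$\sum_{j\in S_{L_0}}|\hat w(X_j)|\le\sqrt{cL_0N}\,\|\hat w\|=O(N).$$
Whenever $Y_j\hat b\le0$ we have $\ell_j(\hat f)\ge|\hat b|-|\hat w(X_j)|$, and the total loss is at most $N$. Hence $\hat b$ is bounded.

We may therefore take $b'=\hat b$ in (8). Since $J_S(\hat w,\hat b)\ge G_S(\hat b)$, this gives
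$$P(1_{D_L}e_{\hat f})\le2\delta/(\rho C_N).$$
By Proposition 9, every present type has sign $0$, so $P_{[N]}(1_{D_L^c}|\mu|)\to0$. For large $L$, Lemma 3(a) with $g=|\mu|$ yields
$$P(1_{D_L^c}e_{\hat f})\le2P(1_{D_L^c}|\mu|)\le2\delta+o(1).$$
Add the two bounds and let $\delta\to0$. ■

The hypothesis on $F$ is easy to meet.

**Proposition 12.** *Let $N\bar C_N\to\infty$. Let $F_N^0$ be the infimum of $F$ over the feasible points with $\gamma=1$ and $C\in[1/N,1]$ a power of two. For every $P$, almost surely $\limsup F_N^0\le R^*$.*

## 5 Unbounded Range of $C$

**Theorem 13.** *Let $d\ge1$, $k\ge2$, $\rho>0$ and $\varepsilon\in(0,1)$. Suppose that $\limsup\bar C_N=\infty$, where infinite caps are allowed. There are a distribution on a segment with $\operatorname{err}^*=0$, sample sizes $N_1<N_2<\cdots$, and numbers $\eta_\nu\to0$ with $\eta_\nu\ge\varepsilon_{N_\nu}$, such that almost surely, for all large $\nu$ and $N=N_\nu$:*

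*(i) some feasible point, at which $C$ and $\gamma$ are powers of two, has $F\le\eta_\nu$;*

*(ii) at every feasible point with $F\le2\eta_\nu$, every retrained model has $\operatorname{err}(\hat f)\ge1-\varepsilon$.*

The construction in Appendix C works as follows. Most of the mass is a diffuse positive background. Small clusters force cross-validation to choose a narrow kernel and a large penalty, so that the background is classified by the offset alone.

Three close points labelled $(+,-,+)$ push the offset up, and three labelled $(-,+,-)$ push it down. We balance the two kinds at sample size $N-N/k$, and let the second kind prevail at size $N$. If the spacing is $h$ kernel widths, the push has order $h^{-2}$ once $C$ has order $h^{-4}$. An unbounded cap thus lets clusters of arbitrarily small total mass control the offset.

**Proof of Theorem 2** Sufficiency follows from Proposition 12 and Theorem 11. Theorem 13 shows that $\limsup\bar C_N<\infty$ is necessary.

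Suppose finally that $N\bar C_N\le\Gamma$ along a subsequence. Take a positive atom of mass $1-q$ and a negative atom of mass $q$, with $0<q<\min\{1/2,1/(4\rho\Gamma)\}$. Consider any retrained model for large $N$ in the subsequence, and let $N_-$ be the number of negative labels. Since $\sum_ja_j=0$,
$$|\hat w|\le\sum_j|a_j|\le2\rho CN_-<1/2.$$
For the same reason, some positive point has $a_j<\rho C$. By (3), $\hat f\ge1$ at the positive atom. Hence $\hat f>0$ everywhere, and $\operatorname{err}(\hat f)=q>0=\operatorname{err}^*$. ■

## 6 Applications to Grid Search and Local Methods

**Corollary 14.** *Let $d$, $k$ and $\rho\ge1-1/k$ be fixed.*

*(i) Theorem 2 remains true if $C$ and $\gamma$ are restricted to integer powers of two.*

*(ii) Let $\bar C_N$ be a finite constant that is at least $1$. Suppose that a method returns feasible points of (BHO) with $F\le F_N^0+o(1)$. Then, for every $P$, its retrained models converge to the Bayes error almost surely.*

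**Proof** The points supplied by Proposition 12 and Theorem 13(i) lie on the grid, and the two-atom example applies to every feasible point. This gives (i). Part (ii) combines Proposition 12 with Theorem 11. ■

Part (ii) can be used with a local method such as the Scholtes relaxation in Coniglio et al. (2023). One imposes a constant cap on $C$, solves the lower-level problems at the hyperparameters returned, and keeps the best of this point and the $O(\log N)$ reference points. Neither global optimality nor a constraint qualification is needed for consistency.

## 7 Conclusion and Future Work

A constant upper bound on $C$ makes the bilevel program with retraining universally consistent over all Gaussian bandwidths, and no unbounded cap does so. Our counterexample is artificial, with atoms at infinitely many scales, and larger caps may be safe for regular distributions. It also relies on the offset, so the threshold for machines without one may differ. Convergence rates, a growing number of folds and the counting validation loss are not covered by our proofs.

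## Appendix A. Proofs for Section 3

Three facts give uniformity in $\gamma$. Fix at most $N$ points, with Gram matrix $\mathbf K$.

- The cells are nested, so they induce at most $N$ different partitions of the points.
- The entries of $\mathbf K$ are monotone in $\gamma$ and lie in $(0,1]$. Hence $(0,\infty)$ splits into polynomially many intervals on which each entry varies by at most $N^{-8}$. On such an interval $\mathbf K^{1/2}$ varies by at most $N^{-3}$ in operator norm, because $\|\mathbf K^{1/2}-\tilde{\mathbf K}^{1/2}\|\le\|\mathbf K-\tilde{\mathbf K}\|^{1/2}$.
- The vectors of values of the functions with $\|w\|_\gamma\le R$ are exactly the vectors $\mathbf K^{1/2}u$ with $\|u\|\le R$.

### Proof of Lemma 3

Let $n=|T|\ge N/2$. We use Pollard's inequality (Györfi et al., 2002, Theorem 9.1). For a class with values in $[-2,2]$, it bounds the probability of a deviation larger than $\delta$ by
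$$8\,\mathbb E[\mathcal N(\delta/8)]\,e^{-n\delta^2/2048},$$
where $\mathcal N$ is the empirical $L_1$ covering number. By the Borel–Cantelli lemma, it suffices to show the following for each fixed $\delta'>0$ and any $n$ points:
$$\log\mathcal N(3\delta')\le\omega(\kappa)N+O(\log N).$$
Here and below, $\omega(\kappa)$ denotes a quantity that tends to zero with $\kappa$.

In (a), the set $I$ of points lying in $D$ has at most $N(e/\kappa)^{\kappa N}$ possible values. This settles the class $\{1_Dg\}$.

Fix $I$ and a value of $\gamma$ for which it occurs, and let $\mathbf K$ be the Gram matrix of $I$. Divide each cell of $D$ into $q^d$ equal cubes, where $q=\lceil\kappa^{-1/(2d)}\rceil$. Project the kernel functions of the points onto the span of those of the cube centres. This writes $\mathbf K$ as a matrix of rank at most $\kappa Nq^d$ plus a positive semidefinite matrix of trace at most $2dN/q^2$.

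For $\theta=\delta'^2/(4\bar C)$, the number of eigenvalues of $\mathbf K$ above $\theta$ is therefore at most
$$\kappa Nq^d+\frac{2dN}{q^2\theta}=\omega(\kappa)N.$$
The vector of values of $w$ lies within Euclidean distance $\sqrt\theta\,\|w\|\le\delta'\sqrt n$ of the span of the corresponding eigenvectors. In (b), let $I$ contain all the points and take $\theta=\delta'^2/(2\kappa)$. The same conclusions hold, because the trace of $\mathbf K$ is at most $N$.

Now take one admissible $\gamma$ for each $I$ and each of the polynomially many intervals, and add the constant vector to the span. The values of $f$ on $I$ then lie within $2\delta'\sqrt n$ of one of $\operatorname{poly}(N)e^{\omega(\kappa)N}$ subspaces, each of dimension $m\le\omega(\kappa)N+1$.

Truncate the vectors of one subspace to $[-1,1]$ and round them to multiples of $\delta'$. The outcome is determined by the position of the vector relative to $O(N/\delta')$ hyperplanes. There are at most $(cN/(\delta'm))^m$ outcomes, which proves the covering bound. □

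### Proof of Lemma 4

(a) Condition on all inputs and on the labels in $T_i$. Both labels occur in $T_i$ for large $N$. The values of $f$ at the $N$ inputs are $\mathbf K^{1/2}u+b$, where $(u,b)$ minimizes
$$\tfrac12\|u\|^2+C\sum_{j\in T_i}\bigl(1-Y_j((\mathbf K^{1/2}u)_j+b)\bigr)_+$$
over $\|u\|,|b|\le1+\sqrt{2\bar CN}$.

Changing $C$ and the entries of $\mathbf K$ by at most $N^{-8}$ changes this objective uniformly by $O(N^{-2})$. By strong convexity in $u$, each value of $w$ then changes by $O(1/N)$. After discretizing $b$, we obtain polynomially many vectors that approximate all solutions to within $O(1/N)$. They do not depend on the labels in $V_i$. Hoeffding's inequality and the Borel–Cantelli lemma finish the proof.

(b) Given the inputs, the labels in $A$ are independent uniform signs. Reversing all of them exchanges $G_A(1)$ and $G_A(-1)$, so the difference has mean zero. By (6), the minimizers are bounded by $c\bar CL$. Hence one label changes the difference by at most a constant depending on $d$, $\bar C$ and $L$.

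There are at most $N$ sets $A$. By (1) and (2), $G_A(\pm1)$ is Lipschitz in $C$ and in the entries of $\mathbf K$, with constants polynomial in $N$. Apply McDiarmid's inequality on a net of polynomial size, and then the Borel–Cantelli lemma. □

### Proof of Lemma 6

(a) Sum the two quantities in Definition 5 over $j\in S_L$ and exchange the order of summation. By (6), the totals are at most $cL(1+M)^dN$ and $cLe^{-M^2/32}N$. Markov's inequality gives the claim.

(b) By exchangeability, we may fix the data and draw $V_1$ uniformly among the sets of size $N/k$. As $\sigma$ varies, each $B_j$ changes at most $N$ times, and between these changes tameness is monotone in $\sigma$. So there are polynomially many configurations $(A,(B_j)_j)$.

Fix one. A ball of radius $2M\sigma$ is covered by $9^d$ balls of diameter $M\sigma$, so it contains at most $9^de^M$ tame indices. A greedy choice gives at least $|A|/(9^de^M)$ indices of $A$ with pairwise disjoint sets $B_j$.

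Suppose first that each index joins $V_1$ independently with probability $1/k$. Either prescribed pattern then occurs independently on these sets, each time with probability at least $k^{-e^M}$. For a small enough $c$, the probability of fewer than $cN$ occurrences is exponentially small in $N$. Conditioning on $|V_1|=N/k$, the most likely size, costs a factor of at most $N+1$. A union bound and the Borel–Cantelli lemma finish the proof. □

### Proof of Proposition 8

We need to cut off functions of $H_\gamma$ in space with almost no increase in norm. Let $\varphi_s$ be the centred normal density with covariance $sI$. For $s=1/(4\gamma)$,
$$H_\gamma=\{\varphi_s*g:g\in L_2\},\qquad\|\varphi_s*g\|_\gamma^2=(\gamma/\pi)^{d/2}\|g\|_2^2$$
(Steinwart and Christmann, 2008, Section 4.4).

**Lemma 15.** *Let $\psi$ be measurable with $|\psi|\le1$, and put $\chi=\varphi_t*\psi$ and $\gamma'=\gamma+1/(4t)$. Then $\|\chi w\|_{\gamma'}\le(\gamma'/\gamma)^{d/4}\|w\|_\gamma$ for all $w\in H_\gamma$.*

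**Proof** Let $w=\varphi_s*g$ and $s'=st/(s+t)=1/(4\gamma')$. With $v=(tu+sz)/(s+t)$,
$$\varphi_s(x-u)\varphi_t(x-z)=\varphi_{s'}(x-v)\varphi_{s+t}(u-z).$$
Hence $\chi w=\varphi_{s'}*\tilde g$, where
$$\tilde g(v)=\int g\Bigl(v+\frac{s\zeta}{s+t}\Bigr)\psi\Bigl(v-\frac{t\zeta}{s+t}\Bigr)\varphi_{s+t}(\zeta)\,d\zeta.$$
Minkowski's inequality gives $\|\tilde g\|_2\le\|g\|_2$. ■

If a type is present, then for some $L$ a fixed ball contains a positive fraction of the sample with at most $L$ points per cell. This forces $\sigma\to0$, so $\gamma_N\to\infty$.

Fix a Lipschitz function $g:\mathbb R^d\to[-1,1]$ with $\mathcal E(g)\le\delta/(2\bar C)$. Rescale the inputs by $1/\sigma$. The cells become unit cubes, $\gamma\in(1/4,1]$, and the Lipschitz constant of $g$ tends to zero. Call a quantity $Q$ *negligible* if $\lim_L\limsup_N|Q|/N=0$. Constants may depend on $d$, $\bar C$ and $b_0$. Put
$$t=(\log L)^2,\qquad\gamma_0=\gamma-1/(4t).$$

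*Step 1: a slightly wider kernel.* Let $w_0\in H_{\gamma_0}$ attain $G_S(b')$ for the kernel $K_{\gamma_0}$. Denote its coefficients by $a$ and the optimal value by $G^0$. Set
$$q(\lambda)=\sum_{j,l\in S}a_ja_lK_\lambda(X_j,X_l)=(4\pi\lambda)^{-d/2}\int\Bigl|\sum_ja_je^{i\langle\zeta,X_j\rangle}\Bigr|^2e^{-\|\zeta\|^2/(4\lambda)}d\zeta.$$
We have $q(\gamma_0)=\|w_0\|^2\le cN$, and $q(2)\le cLN$ by (6). Write $1/\gamma=(1-\vartheta)/\gamma_0+\vartheta/2$, so that $\vartheta=O(1/t)$. Hölder's inequality gives
$$q(\gamma)/N\le(1+O(1/t))\,(cL)^{\vartheta}\,(q(\gamma_0)/N)^{1-\vartheta}.$$
Since $\vartheta\log L\to0$, the quantity $(q(\gamma)-q(\gamma_0))_+$ is negligible. Inserting $a$ in (2) shows that $G^0\le G_S(b')$ up to a negligible term.

*Step 2: a cutoff.* Let $E$ be the $t$-neighbourhood of $D_L$ and let $\chi=\varphi_t*1_E$. For large $L$, Gaussian tails give $1-\chi\le L^{-2}$ on $D_L$, and $\chi\le L^{-2}$ outside the $2t$-neighbourhood of $D_L$. That neighbourhood meets at most $ct^dN/L$ cells. Therefore
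$$\sum_{j\in S}\chi(X_j)\le L^{-2}N+\sqrt L\,ct^dN/L+\bigl|S_L\setminus S_{\lfloor\sqrt L\rfloor}\bigr|.$$
This is negligible, because $\lim_N|S_L|/N$ is bounded and nondecreasing in $L$.

Let $u=\varphi_t*(1_E(g-b'))$. Since $t\ge1/(4\gamma)$, we have $\|u\|_\gamma^2\le c\operatorname{vol}(E)\le ct^dN/L$, which is negligible. For fixed $L$, the difference $u-\chi(g-b')$ tends to zero uniformly as $N\to\infty$.

*Step 3: a competitor.* Put
$$\tilde f=(1-\chi)w_0+u+b'=(1-\chi)(w_0+b')+\chi g+o(1).$$
By Lemma 15, $\|(1-\chi)w_0+u\|_\gamma^2\le\|w_0\|_{\gamma_0}^2$ up to a negligible term. The hinge loss is convex and $|w_0|\le cL$, so
$$\ell_j(\tilde f)\le\begin{cases}\ell_j(w_0+b')+2\chi(X_j)+o(1),&j\in S,\\ c/L+1-Y_jg(X_j)+o(1),&j\in T\setminus S.\end{cases}$$
Finally,
$$\sum_{j\in T\setminus S}(1-Y_jg(X_j))=\sum_{j\in T\setminus S}(1-|\mu_j|)+|T|\,P_T(1_{D_L}e_g).$$
By Lemma 3(a), the last term is at most $N\mathcal E(g)$ up to a negligible term. Adding these estimates proves (7).

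For (8), identity (5) gives
$$J_T(w,b)\ge J_S(w,b)+C\sum_{j\in T\setminus S}(1-|\mu_j|)+C|T|\,P_T(1_{D_L}e_f).$$
Replace $P_T$ by $P$ using Lemma 3(a), and combine $J_T(w,b)\le G_T(b')$ with (7). □

### Proof of Proposition 9

Suppose that both alternatives fail. By symmetry, we may assume that a type with sign $+$ is present and that a type with label $-1$ is present. Write $f_1=f=w+b$ and $m_0=\min\{C_0,2\}$.

By (5) and Lemma 4(a), $F-R^*$ equals, up to $o(1)$, the average over all validation points of the nonnegative terms
$$|\mu_j|-\mu_j\bar f_i(X_j)+(-Y_jf_i(X_j)-1)_+ .$$
This average therefore tends to zero. Also $P(0<|\mu|<1/m)\to0$ as $m\to\infty$. So for each $\epsilon>0$, all but $o(N)$ indices $j\in V_1$ satisfy
$$Y_jf(X_j)\ge-1-\epsilon,\qquad\text{and}\qquad\operatorname{sgn}(\mu_j)f(X_j)\ge1-\epsilon\ \text{ if }\mu_j\ne0.\tag{10}$$

*Step 1: $b\to1$.* By Lemma 6, for every present type and all large $M$, a positive fraction of the indices are $M$-tame, have this type, and satisfy $B_j\cap T_1=\emptyset$. At these validation points $|f(X_j)-b|\le\bar Ce^{-M}$.

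By (10), the sign $+$ gives $\liminf b\ge1$, and the label $-1$ gives $\limsup b\le1$. No type with sign $-$ is present, since it would give $\limsup b\le-1$.

*Step 2: neighbours have the same sign.* Fix $L$ and $M_0$. We claim that only $o(N)$ indices $j\in S_L$ have a point $X_l$ within $M_0\sigma$ with $\operatorname{sgn}\mu_l\ne\operatorname{sgn}\mu_j$.

Choose compact subsets of the three level sets of $\operatorname{sgn}\mu$, with total mass above $1-\epsilon$. Since $\sigma\to0$, in each such pair one point eventually lies outside these compact sets. By (6), at most $cL(1+M_0)^d\epsilon N$ indices $j$ are affected, and $\epsilon$ is arbitrary.

*Step 3: sparse points of type $(-1,+)$ are isolated.* Fix $L$ and $M_0$. We claim that only $o(N)$ indices of this type in $S_L$ have another sample point within $M_0\sigma$.

Otherwise, pass to a subsequence on which they form a positive fraction, and take $M\ge2M_0$ large. Lemma 6 gives $cN$ tame indices $j$ of this type with disjoint sets $B_j$, with $B_j\cap T_1=\{j\}$, and with a neighbour $l\in V_1$ within $M_0\sigma$. By (3),
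$$a_j=-\min\{C,(1+b+\xi_j)_+\},\qquad|\xi_j|\le\bar Ce^{-M},\tag{11}$$
where $\xi_j$ is the contribution of the other training points to $w(X_j)$. Those points are at least half as far from $X_l$ as from $X_j$. Hence
$$f(X_l)\le b-|a_j|e^{-M_0^2}+\bar Ce^{-M}\le1-\tfrac12m_0e^{-M_0^2}$$
for large $M$ and $N$. The indices $l$ are distinct, and by Step 2 all but $o(N)$ of them have $\mu_l>0$. This contradicts (10).

*Step 4: the offset $1$ is not optimal.* Split $S=T_1\cap S_L$ into four classes: $A_0$ with sign $0$, $A_1$ of type $(-1,+)$, $A_2$ of type $(+1,+)$, and $A_3$ with sign $-$. By Step 1, $|A_3|=o(N)$.

By Steps 2 and 3 and (6), the kernel values between different classes sum to $o(N)$. By (2), $G$ is therefore additive over these classes up to $o(N)$. Put $A=A_0\cup A_1$. Since $G_{A_1}(-1)=0$, Lemma 4(b) gives
$$G_A(-1)\le G_A(1)+o(N).$$

One of the types $(-1,0)$ and $(-1,+)$ is present. Fix a large $M$ and let $L\ge e^M$. Lemma 6 gives a set $I\subseteq A$ of at least $cN$ tame indices with label $-1$ and $B_j\cap T_1=\{j\}$. Here $c$ does not depend on $L$.

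Let $w_\pm$ attain $G_A(\pm1)$. Formula (11) with $b=\pm1$ shows that $(w_--w_+)(X_j)\ge m_0/2$ on $I$. The function $\sum_{j\in I}K_\gamma(\cdot,X_j)$ has squared norm at most $2|I|$. By the Cauchy–Schwarz inequality, $\|w_+-w_-\|^2\ge m_0^2|I|/8$. Evaluating $J_A$ at the midpoint gives
$$G_A(0)\le\tfrac12\bigl(G_A(1)+G_A(-1)\bigr)-\tfrac18\|w_+-w_-\|^2\le G_A(1)-c_1N+o(N),$$
with $c_1>0$ independent of $L$. By convexity, $G_A(1-s)\le G_A(1)-c_1sN+o(N)$ for $0<s\le1$.

For $A_2$, take $se^d$ times the sum of the kernel functions at the centres of its occupied cells. This function is at least $s$ on those cells, so $G_{A_2}(1-s)\le c_2s^2N$ with $c_2=c_2(d)$. Choose $s=\min\{1,c_1/(2c_2)\}$. Since $b\to1$,
$$G_S(1-s)\le G_S(1)-\tfrac12c_1sN+o(N)\le J_S(w,b)-\tfrac12c_1sN+o(N).$$
For large $L$, this contradicts (8) with $T=T_1$, $b'=1-s$ and $\delta<c_1s/4$. □

## Appendix B. Proofs for Section 4

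### Proof of Lemma 10

Put $\lambda=1/(C|T_1|)$, $\theta=(1-1/k)/\rho\le1$ and $z=(F-F_{\rm tr})/k$. The mean over $i$ of the average loss of $f_i$ on $[N]$ is $F_{\rm tr}+z$. Averaging $J_{T_i}(f_i)\le J_{T_i}(f_{i'})$ over all $i,i'$ gives $z\ge0$.

Set
$$y=\hat F-F_{\rm tr},\qquad x=\frac\lambda{2k}\sum_i\bigl(\|\hat w\|^2-\|w_i\|^2\bigr),\qquad\Delta=\frac\lambda{2k}\sum_i\|\hat w-w_i\|^2.$$
Optimality of the $f_i$ and strong convexity give $\Delta\le x+y$. Optimality of $\hat f$ gives $y+\theta x\le z$. Hence $(1-\theta)y+\theta\Delta\le z$, which proves the claim when $\theta<1$.

If $\theta=1$, then $\Delta\le z$, and all squared norms are at most $2/\lambda$ by (4). Thus $|x|\le2\sqrt\Delta$ and $y\le z+2\sqrt z$. □

### Proof of Proposition 12

The space $H_1$ is dense in $L_1$ of every finite measure on $\mathbb R^d$ (Steinwart and Christmann, 2008, Theorem 4.63). Given $\delta>0$, choose $w_0\in H_1$ with hinge risk at most $R^*+\delta$, and put $\Gamma=1+\|w_0\|^2/\delta$. Let $C$ be a power of two in $[\Gamma/N,2\Gamma/N]$. This value is admissible for large $N$.

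By (4), the fold models have $\|w\|^2\le4\Gamma$ and bounded offsets. Their losses thus belong to a fixed class of uniformly bounded, uniformly Lipschitz functions. Almost surely, $P_{T_i}$ and $P_{V_i}$ converge weakly to $P$, and hence uniformly on this class. Comparison with $w_0$ gives
$$F=F_{\rm tr}+o(1)\le R^*+\delta+\|w_0\|^2/\Gamma+o(1)\le R^*+2\delta+o(1).\qquad\square$$

## Appendix C. Proofs for Section 5

We work in $[0,1]$. Placing this segment on a coordinate axis gives the result in every dimension.

The first lemma is a quantitative form of the boundedness of one-dimensional Gaussian interpolants as $\gamma\to0$ (cf. Driscoll and Fornberg, 2002).

**Lemma 16.** *Let $x_1,\dots,x_m\in[0,1]$ be distinct, with values $v(x_i)$, and let $\Delta=\max_i|v[x_1,\dots,x_i]|$, where the brackets denote divided differences. There is $c=c(m)$ such that:*

*(a) some $w'\in H_\gamma$ interpolates $v$ and has $\|w'\|_\gamma\le c\Delta\max\{\gamma^{1/4},\gamma^{-(m-1)/2}\}$;*

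*(b) if an SVM solution $f$ has its support vectors at the $x_i$ and agrees with $v$ there, then $\sup_{[0,1]}|f''|\le c\Delta\max\{1,\gamma\}^{5/4}$.*

**Proof** For $\gamma\le1$, take $w'=e^{-\gamma x^2}p(x)$, where $p$ is the polynomial interpolant of $e^{\gamma x^2}v$. By the Newton and Leibniz formulas, the coefficients of $p$ are at most $c\Delta$. Also $\|x^ie^{-\gamma x^2}\|_\gamma^2=i!/(2\gamma)^i$. For $\gamma>1$, use the interpolant for $\gamma=1$ and Lemma 15 with $\psi=1$. This proves (a).

In (b), $\sum_ja_j=0$ gives $\|w\|^2=\sum_ja_jf(X_j)=\langle w,w'\rangle$, so $\|w\|\le\|w'\|$. For $q\ge1$ we have $|f^{(q)}|\le c_q\gamma^{q/2}\|w\|$, which settles $\gamma\ge1$.

For $\gamma<1$, it gives $|f^{(q)}|\le c\Delta$ with $q=\max\{2,m-1\}$. For $2\le i<q$, the derivative $f^{(i)}$ takes the value $i!\,v[x_1,\dots,x_{i+1}]$ somewhere in $[0,1]$. Integrating successively from $i=q-1$ down to $i=2$ proves (b). ■

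### Proof of Theorem 13

**The distribution.** Fix a power of two $r\ge1800k$, and put $x_0=1-1/k$. The distribution consists of levels $\nu=1,2,\dots$, each with finitely many atoms in $(0,1/3)$. The remaining mass is the *background*, which is uniform on $[1/2,1]$ and has label $+1$.

Level $\nu$ has parameters $p$, $h$, $N=N_\nu$ and $\tau$, chosen in this order, with $\tau$ a power of two. With $N_0=1$, take
$$p=2^{-\nu}\min\{\varepsilon/20,\ N_{\nu-1}^{-2}\},\qquad\eta_\nu=p/(10k).$$
Let $C^*$ be the largest power of two not exceeding $\bar C_N$ if the cap is finite, and let $C^*=\tau^{-2r}$ otherwise. Define $n$, $\gamma^*$ and $t>0$ by
$$n=\lfloor pN/r\rfloor,\qquad\gamma^*=r^{-3}\tau^{-2},\qquad\gamma^*t^2=8/(pNC^*).$$

The level consists of the clusters below. Each has its own site $z\in(0,1/3)$, distinct from all earlier atoms and fixed before $\tau$. The probes share the site of the guard.

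| Cluster | Number | Atoms | Labels | Mass per atom |
|---|---|---|---|---|
| chain | $n$ | $z+i\tau$, $i\in[r]$ | all $-$ | $1/N$ |
| down triple | $n$ | $z-h\tau,\ z,\ z+h\tau$ | $-,+,-$ | $1/N$ |
| up triple | $\lfloor n(1+e^{-x_0})^{-3}\rfloor$ | $z-h\tau,\ z,\ z+h\tau$ | $+,-,+$ | $2/N$ |
| guard | $1$ | $z,\ z+t$ | $-,+$ | $p$ |
| probes | $1$ | $z+\tau^{4^{-i}}$, $i\in[N^2]$ | all $-$ | $N^{-5/2}$ |

For large $N$ the level has mass at most $5p$. So the background has mass at least $1-\varepsilon/4$, and the later levels together have mass at most $5N^{-2}$. For small $\tau$ all atoms are distinct, and hence $\operatorname{err}^*=0$.

**A likely event.** Call a triple *complete* in $T$ if all three of its atoms occur in $T$. There is $c_1=c_1(p,r,k)\in(0,1)$ such that the following hold with probability tending to one as $N\to\infty$, uniformly in $\tau$ and in the later levels.

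1. No later level is sampled, and every earlier atom occurs in every $T_i$.
2. Each $V_i$ contains at least $N/(2k)$ background points and at least $pN/(2k)$ copies of each guard atom. The background points are at least $N^{-3}$ apart.
3. Between $1$ and $2\sqrt N$ probes are sampled, none of them twice.
4. At most $2pN$ sample points lie in chains, and at most $10pN/r$ in triples.
5. For each $i$, at least $pN/(3k)$ chain atoms occur in $V_i$ but not in $T_i$. At most $3e^{-r/2}pN/k$ points of $V_i$ lie in chains that $T_i$ misses entirely.
6. In each $T_i$, the numbers of complete up and down triples are at least $c_1N$ and differ by at most $N^{2/3}$. In $[N]$, complete down triples outnumber complete up triples by at least $c_1N$.

Items 1–4 follow from binomial tail bounds and union bounds.

For item 5, a chain atom occurs only in $V_i$ with probability tending to $(1-e^{-1/k})e^{-x_0}\ge1/(ek)$. A chain is missed by $T_i$ with probability at most $e^{-r/2}$. Both counts have bounded differences, so they concentrate. Given $T_i$, the number of validation points in missed chains is binomial.

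For item 6, a triple with atoms of mass $m/N$ is complete in a sample of size $xN$ with probability $(1-e^{-mx})^3+O(1/N)$. The ratio of the expected numbers of complete up and down triples is therefore
$$\Bigl(\frac{1+e^{-x}}{1+e^{-x_0}}\Bigr)^3+O(1/N).$$
The leading term is $1$ at $x=x_0$ and is smaller than $1$ at $x=1$. These counts also have bounded differences.

Set $h^2=c_1/40$. Choose $N>N_{\nu-1}$ so that items 1–6 hold with probability at least $1-2^{-\nu}$ and $\varepsilon_N\le\eta_\nu$. We also require $N$ and $\bar C_N$ to exceed several constants that appear below and depend only on $p,r,h,k,\rho,\varepsilon$ and the earlier levels. This is possible because $\limsup\bar C_N=\infty$.

By the Borel–Cantelli lemma, it remains to prove (i) and (ii) on this event for sufficiently small $\tau$. From here on, $o(1)$ refers to $\tau\to0$, uniformly over the samples in the event. Constants $c$ may depend on $N$ and the sites, but not on $\tau$.

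**Blocks and their fluxes.** A *block* is a chain, a triple, the guard together with the probes, an earlier atom, or a sampled background point. Distances between blocks are bounded below independently of $\tau$.

Put $\kappa=4^{-N^2}/2$. Let $\gamma\ge\tau^{-\kappa}$, $T\in\mathcal T$ and $f=w+b\in\operatorname{Sol}_T(C,\gamma)$, for any $C$. Compare $f$ with an interpolant of the labels. By (4) and Lemma 16(a),
$$\sum_j|a_j|\le c\gamma^{1/2}\tau^{-c}.$$
Hence, at any point of a block, the contribution of the other blocks to $w$ is smaller than every power of $\tau$, uniformly in $C$ and $\gamma$. The same bound applies to $w$ at points at distance at least $N^{-2}$ from the sample. At $\gamma=\gamma^*$ it remains valid when the guard and the individual probes are treated as separate blocks, since their distances are at least $\tau^{1/4}/2$.

Call a point *seen* if it occurs in $T$. Let $a(x)$ be the sum of the coefficients at $x$. The *flux* $\Phi$ of a block is the sum of its coefficients. By (4), the fluxes of all blocks sum to zero.

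**Lemma 17.** *In this setting the following hold.*

*(a) If at most one seen point of a block has label $y$, then $y\Phi\le(1-yb)_++o(1)$.*

*(b) If all seen points of a block have label $y$, then each has $|a(x)|\le(1-yb)_++o(1)$.*

*(c) Suppose that*
$$\gamma\tau^2\le2\qquad\text{and}\qquad C\ge7(\gamma h^2\tau^2)^{-2}.\tag{12}$$
*Put $q=e^{-\gamma h^2\tau^2}$ and $\Lambda=(1+q^2)/(1-q^2)\ge1/(4h^2)$. With $+$ for up and $-$ for down, a complete triple satisfies*
$$\Phi\le\pm\Lambda+3\ \text{ if }b\ge-1,\qquad\Phi\le\pm\Lambda-1\ \text{ if }b\ge1,\qquad\Phi\ge\pm\Lambda-3\ \text{ if }b\le1.$$
*If $|b|\le1$, its atoms have zero loss.*

**Proof** If $x$ has label $y$ and $a(x)\ne0$, then $yf(x)\le1$ by (3). In (a) we have $yf(x)\ge yb+y\Phi-o(1)$, and $y\Phi\le0$ if there is no such $x$. In (b) we have $yf(x)\ge yb+|a(x)|-o(1)$.

For (c), consider a down triple with $|b|\le1$, at first without the outside contribution. The equations $f(x)=y(x)$ are solved by the coefficients $(-\alpha_1,\alpha_0,-\alpha_1)$, where
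$$\alpha_1=\frac{1+b+q(1-b)}{(1-q^2)^2},\qquad\alpha_0=1-b+2q\alpha_1 .$$
Since $q\ge1/2$, both numbers lie in $[1,\,6(1-q^2)^{-2}]$. Since $1-q^2\ge\gamma h^2\tau^2$, they are at most $6C/7$.

The inverse Gram matrix of the triple is bounded by a power of $1/\tau$, so the outside contribution changes this solution by $o(1)$. The perturbed solution satisfies (3), and so it gives the actual coefficients. Summing them, and reversing the labels for an up triple, we obtain
$$\Phi=\pm\Lambda-\beta b+o(1),\qquad\beta=1+2(1+q)^{-2}\in[3/2,2].$$

Finally, hold the outside contribution fixed and vary $b$. The coefficients of the triple maximize a strictly concave function in which $b$ appears only through $-b\Phi$. Thus $\Phi$ is nonincreasing in $b$, which gives the bounds for $|b|>1$. ■

Parts (a) and (b) show that every block other than a complete triple satisfies
$$\Phi\le2(1-b)_++o(1).\tag{13}$$

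**Proof of (i).** Take $(C,\gamma)=(C^*,\gamma^*)$ and any fold model. Treat the guard and each probe as separate blocks. Condition (12) holds because $C^*$ is large, and $\Lambda$ depends only on $r$ and $h$.

If $b\ge1$, then (13), Lemma 17(c) and item 6 bound the total flux by $\Lambda N^{2/3}-c_1N+o(1)<0$. Hence $b<1$.

All kernel values within a chain are at least $e^{-1/r}$. At every atom of a chain we therefore have
$$f(x)\le b-e^{-1/r}|\Phi|+o(1).\tag{14}$$
With (3), this gives $|\Phi|\le5$ for each chain. By Lemma 17, every other block has $\Phi\ge-5$, apart from the terms $\pm\Lambda$ of the complete triples.

There are at most $4pN/r$ seen blocks outside the background. There are at least $N/4$ seen background points, each with flux $\min\{C^*,1-b\}+o(1)$. Since the total flux is zero,
$$\tfrac N4\min\{1,1-b\}\le20pN/r+\Lambda N^{2/3}+o(1)\le21pN/r.$$
Thus $0<1-b\le84p/r$. We now bound the validation losses.

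- A background point has loss at most $85p/r$, and a probe has loss at most $3$.
- An earlier atom has $|a(x)|\le3<C^*$, so its loss is zero.
- For two seen atoms with opposite labels and kernel value $q'$, the equations $f(x)=y(x)$ have the solution $\pm(1-q')^{-1}-b(1+q')^{-1}+o(1)$. For the guard, these coefficients have the correct signs and modulus at most $pNC^*/8+3$. Each guard atom occurs at least $pN/4$ times in the training set. So this solution satisfies (3), and the loss is zero.
- A complete triple has zero loss. If the seen atoms of a triple share one label, Lemma 17(b) gives $|f|\le5+o(1)$ on it. If exactly two are seen and their labels differ, the two-atom formula gives the same bound, because $(q-q^4)/(1-q)\le3$. So the loss on triples is at most $7$.
- In a seen chain, $|\Phi|<C^*$ forces $f\le-1$ at the seen atoms. Hence $|\Phi|\ge1+b-o(1)$, and (14) bounds the loss by $3/r$. In an unseen chain the loss is at most $3$.

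By items 3–5,
$$F\le\frac{85p}r+\frac6{\sqrt N}+\frac{70p}r+\frac{6p}r+9e^{-r/2}p\le\frac{180p}r\le\eta_\nu .$$

**Proof of (ii).** Take any feasible point with $F\le2\eta_\nu<p/(4k)$.

*Step 1: the guard bounds $C\gamma$ from below.* By item 2, each guard atom has loss below $1/2$ in every fold. Thus $f_i(z)<-1/2$ and $f_i(z+t)>1/2$. By (4),
$$1\le2\gamma t^2\|w_i\|^2\le4CN\gamma t^2,\qquad\text{that is,}\qquad C\gamma\ge pC^*\gamma^*/32.\tag{15}$$

*Step 2: $\gamma\ge\tau^{-\kappa}$.* If the cap is finite, then $C\le2C^*$. So (15) gives $\gamma\ge p\gamma^*/64$, which suffices.

Suppose that the cap is infinite and $\gamma<\tau^{-\kappa}$. Then $t=c\tau^{r+1}$. Let $z+\tau^\theta$ be the sampled probe nearest to the guard, so that $2\kappa\le\theta\le1/4$. Let $f$ be the model of the fold in which this probe is a validation point. The exponents of the probes in its training set sum to at most $\theta/3$.

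For a training location, consider the product of its distances to all other training locations. It is at least $ct\tau^{\theta/3}$ for a guard atom, $c\tau^{r-1}$ for a chain atom, and $c\tau^2$ for every other location. By (3) and (4), $|f|\le N$ at the support vectors. Hence all divided differences of $f$ on the support vectors are at most $c/(t\tau^{\theta/3})$. Lemma 16(b) gives
$$\tau^\theta\sup_{[0,1]}|f''|\le c\,\tau^{2\theta/3-5\kappa/4}/t=o(1/t).$$
By Step 1, $f'\ge1/t$ somewhere in $[z,z+t]$. So $f'\ge1/(2t)$ throughout $[z,z+\tau^\theta]$. The validation loss of the probe is then at least $(\tau^\theta-t)/(2t)$, which tends to infinity as $\tau\to0$. This contradicts the bound on $F$.

*Step 3: $\gamma\tau^2\le2$.* Suppose not, and consider the first fold. If $b<1/2$, the background validation points give $F\ge1/(5k)$, a contradiction.

Let $b\ge1/2$. The kernel values between an atom of a chain and its other atoms sum to at most $2\sum_{i\ge1}e^{-2i^2}<1/3$. By Lemma 17(b), every unseen chain atom has
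$$f_1(x)\ge b-(1+b)/3-o(1)\ge-o(1).$$
Item 5 gives $F\ge(1-o(1))p/(3k)$, again a contradiction.

*Step 4: condition (12) holds for the penalty $\rho C$.* Step 3 and (15) give $C\ge pC^*/(64r^3)$. If the cap is finite, then also $\gamma\tau^2\ge p/(64r^3)$, and (12) holds because $C^*$ is large. If the cap is infinite, it holds because $C\ge c\tau^{-2r}$ and $\gamma\ge1$.

*Step 5: the retrained offset is negative.* Let $\hat f=\hat w+\hat b$ be a retrained model, and suppose that $\hat b\ge-1$. At most $N$ blocks are seen. By (13), Lemma 17(c) and item 6, the total flux is at most
$$5N-\Lambda c_1N\le5N-\frac{c_1N}{4h^2}=-5N.$$
This is impossible, so $\hat b<-1$.

Consequently $\hat f<0$ at every point of $[1/2,1]$ whose distance from the sample is at least $N^{-2}$. All these points have label $+1$, and therefore
$$\operatorname{err}(\hat f)\ge(1-\varepsilon/4)(1-4/N)\ge1-\varepsilon.\qquad\square$$
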